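# The Cost of Calibrating One Period at a Time

Claude

*Autonomous unpublished manuscript*

## Introduction

Probability forecasts are calibrated when they agree with the record: of the days assigned a 40% chance of rain, about 40% are wet. Foster and Vohra (1998) showed that a forecaster who randomizes can arrange this whatever the weather does. Fudenberg and Levine (1999) gave a short proof that delivers something more. They measure miscalibration by a cumulative quadratic cost. Their forecaster makes every forecast on a grid $K$ times, and then myopically minimizes the worst-case expected increase in that cost. Once this initialization is over, the expected increase is at most $\varepsilon$ *in every period and after every history*.

This note determines how far that result can be improved when the number $m$ of outcomes is fixed.

Our first theorem applies to all strategies. Every strategy fails the one-period guarantee in order $\varepsilon^{-(m+1)/2}$ periods or more, along some history of positive probability. It does not help, even in the leading constant, to randomize the initialization, adapt it to the data, or spread it over time. As $\varepsilon\to0$, it is asymptotically optimal to initialize and then play myopically, provided that $K$ may vary with the forecast. The initialization required by Fudenberg and Levine's bound can be shortened asymptotically by a factor of exactly three with two outcomes, and exactly two with three outcomes.

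Our other theorems concern the cost that myopic play actually incurs. Fudenberg and Levine's bound on the long-run average cost contains a term $1/(K+1)$. We show that for large $K$ and sufficiently fine grids, the worst case is asymptotically $(1-1/m)/K$. The forecaster can be locked out of the correct forecast forever, even when outcomes after the initialization are i.i.d. and she knows their distribution. It follows that with the best grid and the best $K\ge1$, the worst-case expected cost over $T$ periods has order exactly $T^{(m+1)/(m+3)}$. With two outcomes this is $T^{3/5}$, while non-myopic procedures attain $T^{1/3}$ up to logarithms.¹

The scope of these results should be kept in mind. The history constructed for the first theorem may be very unlikely, so that theorem limits guarantees that hold uniformly over histories, and not the expected cost of arbitrary strategies.² The other theorems assume that each forecast is initialized the same number of times, in an order fixed in advance.

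> ¹ Foster and Hart (2023) obtain expected cost $\lambda^2T+O(|A|\log T)$ on a grid $A$ of fineness $\lambda$. After tuning, this is $T^{(m-1)/(m+1)}$ up to logarithms.
>
> ² Qiao and Valiant (2021), Dagan et al. (2025) and Noarov (2026) prove lower bounds on the expected absolute calibration error of arbitrary strategies. Noarov places the optimal exponent for two outcomes between 0.58 and 0.61. Foster and Hart (2023) prove a logarithmic lower bound for the related problem of calibeating. These results do not determine the quantities studied here, and we know of no earlier matching lower bounds for them.

## The Model

We follow the notation of Fudenberg and Levine. The set $X$ of outcomes has $m=d+1\ge2$ elements. Its probability simplex is $\Delta$, with vertices $e(x)$ and center $u$. We write $\Delta_\mu$ for the points of $\Delta$ whose components are all at least $\mu$. Norms are Euclidean, and all constants may depend on $m$. Set

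$$s(\gamma)=1-\|\gamma\|^2,\qquad \bar s=s(u)=1-1/m .$$

Then $s(\gamma)=\bar s-\|\gamma-u\|^2$, and $s\ge\mu$ on $\Delta_\mu$.

Each announcement $a\in A$ carries a forecast $p(a)\in\Delta$. In period $t$ the player draws $a_t$ from a distribution $\alpha_t$, and Nature chooses $x_t$ without seeing the draw. Both know the past. When $A$ is finite we call $p(A)$ the grid. Its fineness is $\lambda=\max_{\gamma\in\Delta}\min_a\|\gamma-p(a)\|$.

Through period $t$, announcement $a$ has been made $n_t(a)$ times, and the vector $P_t(a)$ counts the outcomes on those occasions. The cost is

$$c_t=\sum_{a:\,n_t(a)>0} n_t(a)\left\|\frac{P_t(a)}{n_t(a)}-p(a)\right\|^2 .$$

Let $g_t(a,x)$ be the value of $c_t-c_{t-1}$ when $(a_t,x_t)=(a,x)$, extended linearly to mixed actions. Play is *myopic* if $\alpha_t$ minimizes $\max_x g_t(\alpha,x)$.

A *$K$-initialized* strategy, with $K\ge1$ and $A$ finite, begins by making each announcement $K$ times in a fixed order. Fudenberg and Levine show that myopic play thereafter gives

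$$\max_x g_t(\alpha_t,x)\le\lambda^2+\frac1{K+1}. \tag{1}$$

Call period $t$ *exposed* if $\max_x g_t(\alpha_t,x)>\varepsilon$. Call a finite history *reachable* if each of its announcements had positive probability when it was made. Such a history occurs with positive probability when Nature simply plays its sequence of outcomes. Let $N(\varepsilon)$ be the least $N$ for which some strategy, on some finite or countable set of announcements, has at most $N$ exposed periods along every reachable history.

A *plan* is a finite set of announcements with nonnegative integer counts $K(a)$. Its *length* is $\sum_aK(a)$. Announcement $a$ *serves* $\gamma$ at level $\varepsilon$ if

$$\|\gamma-p(a)\|^2+\frac{s(\gamma)}{K(a)+1}\le\varepsilon .$$

Let $W(\varepsilon)$ be the length of the shortest plan that serves every $\gamma\in\Delta$ at level $\varepsilon$.

## Main Results

Let $\omega_d$ be the volume of the unit ball in $\mathbb R^d$, and let $\theta_d$ be the least density of a covering of $\mathbb R^d$ by equal balls.³ Put

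$$C_d=\frac{\sqrt m}{d!\,\omega_d}\cdot\frac d2\left(\frac{d+2}{d}\right)^{d/2}.$$

**Theorem 1:** *Carrying out a shortest plan and then playing myopically leaves at most $W(\varepsilon)$ exposed periods. No strategy does asymptotically better: $N(\varepsilon)/W(\varepsilon)\to1$ as $\varepsilon\to0$. Moreover,*

$$C_d-o(1)\le\varepsilon^{(d+2)/2}N(\varepsilon)\le\theta_dC_d+o(1).$$

*With two outcomes $N(\varepsilon)\sim\frac{\sqrt6}{4}\varepsilon^{-3/2}$, and with three outcomes $N(\varepsilon)\sim\frac23\varepsilon^{-2}$.*

For comparison, minimize $K|A|$ subject to the right side of (1) being at most $\varepsilon$. The solution has $\lambda^2\sim d\varepsilon/(d+2)$ and length asymptotic to $\frac{d+2}{d}\theta_dC_d\,\varepsilon^{-(d+2)/2}$. This gives the factors of three and two stated in the introduction.

> ³ We use the following facts. As $r\to0$, the least number of balls of radius $r$ that cover a $d$-dimensional polytope of volume $v$ is asymptotic to $\theta_dv/(\omega_dr^d)$ (Kolmogorov and Tikhomirov, 1959). Here $\theta_1=1$, $\theta_2=2\pi/\sqrt{27}$ (Kershner, 1939), and $\theta_d=O(d\log d)$ (Rogers, 1957).

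The remaining lower bounds apply to more than minmax play. A $K$-initialized *best-response* strategy is one in which every announcement after the initialization minimizes $g_t(\cdot,\gamma)$ for some belief $\gamma\in\Delta$. The belief may change arbitrarily from period to period. Myopic strategies qualify however ties are broken, because each action in the support of a minmax strategy is a best response to Nature's maxmin strategy.

Call a strategy of Nature *simple* if it plays a fixed sequence during the initialization and i.i.d. outcomes afterwards.

**Theorem 2:**

*(a) A $K$-initialized myopic strategy has $\limsup c_t/t\le\lambda^2+\bar s/(K+1)$ almost surely.*

*(b) There are constants $\rho_0,\pi_0>0$ such that, against any $K$-initialized best-response strategy on any grid, some simple strategy gives $\liminf c_t/t\ge\rho_0(\lambda^2+1/K)$ with probability at least $\pi_0$.*

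*(c) For each $\delta\in(0,1)$ there are $K_0$ and $\kappa>0$ with the following property. If $K\ge K_0$ and $\lambda^2\le\kappa/K$, then against any $K$-initialized best-response strategy, some simple strategy gives $\liminf c_t/t\ge(1-\delta)\bar s/K$ with probability at least $1-\delta$.*

**Theorem 3:** *Let $\beta=(d+2)/(d+4)$. There is a constant $c>0$ such that, for all large $T$, every $K$-initialized best-response strategy has $Ec_T\ge cT^\beta$ against some simple strategy. This holds even if the grid and $K\ge1$ depend on $T$. A suitably tuned $K$-initialized myopic strategy has $Ec_T=O(T^\beta)$ against every strategy of Nature.*

The theorems follow from five lemmas. The first is a rearrangement of Lemma 1 of Fudenberg and Levine, and is proved in the Appendix.

**Lemma 1:** *Suppose that before period $t$, announcement $a$ has been made $n$ times, with empirical distribution $f$. Then*

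$$g_t(a,\gamma)=\|\gamma-p(a)\|^2-\frac n{n+1}\|\gamma-f\|^2+\frac{s(\gamma)}{n+1},$$

*where the middle term is absent if $n=0$.*

The upper bounds come from dropping the middle term. To prove Theorem 1 we construct a history along which that term is of almost no use to the player. Since we only need a reachable history, we may choose which announcement in the support of $\alpha_t$ is realized, and then choose the outcome to suit it.⁴

Given a *target* $\tau\in\Delta$, define the *excess* of an announcement with data $(n,P)$ to be

$$\xi=\big(\max_x(P_x-n\tau_x)-1\big)^+ .$$

To *steer* the announcement is to follow it with an outcome $x$ that minimizes $P_x-n\tau_x$.

> ⁴ Choosing the outcome to suit the forecast is the device that Oakes (1985) used against deterministic forecasters. Here it is used to keep the errors small. Steering is a greedy apportionment rule, of the kind studied by Tijdeman (1980).

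**Lemma 2:** *If $\tau\in\Delta_\nu$, steering replaces $\xi$ by at most $(\xi-\nu)^+$. Changing the target to $\tau'$ raises $\xi$ by at most $n\|\tau-\tau'\|$. If $\xi=0$, then $\|P-n\tau\|\le m$.*

*Proof:* The components of $Z=P-n\tau$ sum to zero. The chosen component is therefore at most $0$ before steering and at most $1$ afterwards. Every other component falls by at least $\nu$. The second claim is immediate. If $\xi=0$, then $-d\le Z_x\le1$, so $Z_x^2\le d+(1-d)Z_x$. Summing over $x$ gives $\|Z\|^2\le md$. ☐

Steering has a drawback. It adds observations, and these might initialize the player's announcements for free. The next lemma sweeps across the simplex in an order that makes the free observations negligible.

**Lemma 3:** *Fix $0<\mu<1/(3m)$ and put $\eta=\mu^2$. For all sufficiently small $\varepsilon$, some plan of length at most $N(\varepsilon)/(1-3\mu)$ serves every point of $\Delta_{2\mu}$ at level $(1+5\eta)\varepsilon$.*

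*Proof:* Take a strategy with at most $N=N(\varepsilon)$ exposed periods on every reachable history. How small $\varepsilon$ must be below depends only on $m$ and $\mu$.

*The targets.* Choose an orthonormal basis $v_1,\dots,v_d$ for the vectors whose components sum to zero. In these coordinates, lay a cubic lattice of spacing $\zeta=\eta\sqrt{\varepsilon/d}$ on the affine hull of $\Delta$. Let $Q$ be the set of lattice points in $\Delta_\mu$, in lexicographic order. Put $R=2\sqrt{m\varepsilon/\eta}$.

Call $a$ *central* if $p(a)\in\Delta_{\mu/2}$. For $q\in Q$, define the target of $a$ as follows.

- If $a$ is central and $|v_i\cdot(q-p(a))|>R$ for some $i$, take the first such $i$. The target is $p(a)\pm Rv_i$, with the sign of $v_i\cdot(q-p(a))$.
- Otherwise the target is $q$.

For small $\varepsilon$ all targets lie in $\Delta_{\mu/4}$. The targets of a central announcement all lie within $\sqrt d\,R$ of its forecast.

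As $q$ runs through $Q$, the target of a central announcement changes at most

$$J=(2d+1)(2R/\zeta+1)^d$$

times. To see this, group the points in the first case by $i$, the sign, and their first $i-1$ coordinates. Let each point in the second case form its own group. Each group is consecutive in lexicographic order and has a single target. There are at most $J$ groups, because a coordinate within $R$ of that of $p(a)$ takes at most $2R/\zeta+1$ values. Note that $J$ does not depend on $\varepsilon$.

*The history.* We build a reachable history in stages, one for each $q\in Q$ in order. Stage $q$ ends as soon as some announcement, with its current count, serves $q$ at level $(1+\eta)\varepsilon$. A stage may be empty. During the stage:

- In an exposed period, realize any announcement in the support of $\alpha_t$.
- In any other period $g_t(\alpha_t,q)\le\varepsilon$, so we can realize an announcement in the support with $g_t(a,q)\le\varepsilon$. Call this a *free* use of $a$.

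In both cases, steer the realized announcement toward its current target.

An announcement that has never been made has $g_t(a,q)\ge s(q)\ge\mu>\varepsilon$, so a first use is never free. We claim also that

$$\text{a use of $a$ is not free if } n\ge\eta/\varepsilon \text{ and } \xi=0. \tag{2}$$

Under these conditions Lemma 2 gives $\|f-\tau\|\le m/n$. If the target comes from the second case, then $\tau=q$, and for small $\varepsilon$ Lemma 1 gives

$$g_t(a,q)\ge\|q-p(a)\|^2+\frac{s(q)-m^2/n}{n+1}\ge\frac1{1+\eta}\left(\|q-p(a)\|^2+\frac{s(q)}{n+1}\right)>\varepsilon .$$

The last inequality holds because the stage has not ended. If the target comes from the first case, then

$$\|q-p(a)\|^2-\|q-\tau\|^2=2R\,|v_i\cdot(q-p(a))|-R^2>R^2 .$$

Since $\Delta$ has diameter $\sqrt2$, we also have $\|q-f\|^2\le\|q-\tau\|^2+3m/n$. Hence $g_t(a,q)>R^2-3m\varepsilon/\eta>\varepsilon$. This proves (2).

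Every stage ends. There are at most $N$ exposed periods, so at most $N$ different announcements are ever made. By Lemma 2 and (2), each has only finitely many free uses within a stage.

*The count.* For each $q\in Q$ select an announcement that ended its stage. Form a plan from the selected announcements, giving each its final count $n(a)$. A selected announcement has its forecast within $\sqrt{2\varepsilon}$ of $\Delta_\mu$, so it is central. It also has $n(a)+1\ge\mu/(2\varepsilon)$.

Its excess starts at zero and rises only when its target changes, each time by at most $2\sqrt d\,R\,n(a)$. Each use with positive excess either lowers the excess by at least $\mu/4$ or brings it to zero. By (2), its number of free uses is therefore at most

$$\frac\eta\varepsilon+1+J\left(1+\frac{8\sqrt d\,R\,n(a)}{\mu}\right).$$

Here $\eta/\varepsilon\le2\mu(n(a)+1)$. As $\varepsilon\to0$, $J$ is fixed, $R\to0$, and $n(a)\to\infty$ uniformly. So the bound is at most $3\mu\,n(a)$ for small $\varepsilon$. All other uses occur in exposed periods, which gives $(1-3\mu)\sum_an(a)\le N$.

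Finally, any $\gamma\in\Delta_{2\mu}$ is within $\eta\sqrt\varepsilon/2$ of some $q\in Q$. If $a$ was selected for $q$, then $\|\gamma-p(a)\|^2\le\|q-p(a)\|^2+2\eta\varepsilon$ and $s(\gamma)\le(1+\eta)s(q)$. Thus $a$ serves $\gamma$ at level $((1+\eta)^2+2\eta)\varepsilon\le(1+5\eta)\varepsilon$. ☐

What remains for Theorem 1 is geometry, which we leave to the Appendix.

**Lemma 4:**

*(a) We have $C_d-o(1)\le\varepsilon^{(d+2)/2}W(\varepsilon)\le\theta_dC_d+o(1)$. For $d=1,2$ the middle quantity converges to $\theta_dC_d$.*

*(b) Fix $0<\mu<1/(3m)$. For small $\varepsilon$, if a plan of length $\ell$ serves $\Delta_{2\mu}$ at level $(1+5\mu^2)\varepsilon$, then*

$$W(\varepsilon)\le(1+O(\mu))\,\ell+O(\mu)\,\varepsilon^{-(d+2)/2}.$$

*The implied constants depend only on $m$.*

*Proof of Theorem 1:* Once a plan serving $\Delta$ at level $\varepsilon$ has been carried out, Lemma 1 shows that for each $\gamma$ some $a$ has $g_t(a,\gamma)\le\varepsilon$. By the minmax theorem, myopic play is never exposed again. Hence $N(\varepsilon)\le W(\varepsilon)$.

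Lemmas 3 and 4 give $(1-O(\mu))W(\varepsilon)\le(1+O(\mu))N(\varepsilon)$ for small $\varepsilon$. Since $\mu$ can be taken arbitrarily small, $N/W\to1$. The remaining claims follow from Lemma 4(a), since $\theta_1C_1=\sqrt6/4$ and $\theta_2C_2=2/3$. ☐

We turn to the cost of myopia. Nature will give a few announcements around a point $q$ large errors during the initialization. We call them *guards*. At first the guards are attractive because using them dilutes their errors. Later they are attractive because their counts are large, so that one more outcome hardly disturbs them. These two phases overlap, and so the accurate forecasts that the guards surround are never worth making.⁵

> ⁵ The effect resembles incomplete learning in bandit problems (Rothschild, 1974), although here the player may already know the distribution. That calibration scores can reward misreporting is studied by Haghtalab, Qiao, Yang and Zhao (2024).

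**Lemma 5:** *There are constants $\rho_0,\pi_0>0$ such that, against any $K$-initialized best-response strategy, Nature has a simple strategy, eventually i.i.d. with some law $q$, with the following property. With probability at least $\pi_0$, every announcement after the initialization has*

$$\|p(a_t)-q\|^2\ge\rho_0(\lambda^2+1/K).$$

*Given $\delta\in(0,1)$, if $K$ is large enough and $\lambda^2K$ is small enough, the right side can be replaced by $(1-\delta)\bar s/K$ and $\pi_0$ by $1-\delta$.*

*Proof:* If $\lambda^2K$ exceeds a positive constant, the first claim follows by taking $q$ at distance $\lambda$ from the grid. We may therefore assume that $\lambda^2K$ is as small as needed.

*The point $q$.* Let $P^0$ divide $K$ observations among the outcomes as evenly as possible, and set

$$q=\frac{P^0+u}{K+1},\qquad h=\frac{\bar sK}{(K+1)^2}\ge\frac1{8K}.$$

Then, for every $x$,

$$\|q-u\|^2\le h,\qquad q_x\ge\frac1{m^2},\qquad \|e(x)-q\|^2\ge\frac{\bar sK^2}{(K+1)^2}\ge\frac18 . \tag{3}$$

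For the first bound, $\|P^0-Ku\|^2=k(1-k/m)\le K\bar s$, where $k$ is $K$ modulo $m$. For the second, $P^0_x\ge\lfloor K/m\rfloor$ and $K+1\le m(\lfloor K/m\rfloor+1)$. For the third, $P^0_x\le(K+d)/m$ gives $1-q_x\ge\bar sK/(K+1)$, and Cauchy–Schwarz gives $\|e(x)-q\|^2\ge(1-q_x)^2/\bar s$.

Write a belief as $\gamma=q+y$. For an announcement with data $(n,P)$, expanding Lemma 1 and using $y\cdot u=0$ gives

$$g_t(a,q+y)=\|p(a)-q\|^2-2y\cdot(p(a)-q-w)+H, \tag{4}$$

where

$$w=\frac{P+u}{n+1}-q,\qquad H=\frac{s(q)-\|P-nq\|^2/n}{n+1}.$$

For the data $(K,P^0)$ we have $w=0$ and $P^0-Kq=q-u$. Thus $H=\bar s/(K+1)-\|q-u\|^2/K\ge h$, and

$$g_t(a,q+y)\ge h-2\|p(a)-q\|\,\|y\|. \tag{5}$$

*The guards.* Let $\eta\in(0,1/6]$ and $r>0$ be constants chosen below, and put $R=r/\sqrt K$. Our choices will ensure $R\le1/m^2$. Fix finitely many distinct vectors $z_j$ whose components sum to zero, with $1-\eta\le\|z_j\|\le1$, each with a label $x_j\in X$. By compactness we can choose them so that, for every unit vector $z$ whose components sum to zero and every outcome $x$, some $j$ has $x_j=x$ and $z\cdot z_j\ge1-\eta$.

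The points $q+Rz_j$ lie in $\Delta$ by (3). If $\lambda^2K$ is small enough, there are distinct announcements $b_j$ with $\|p(b_j)-q-Rz_j\|\le\eta R$. These are the guards. During the initialization Nature always follows $b_j$ with $x_j$, and gives every other announcement the counts $P^0$. Afterwards Nature draws i.i.d. from $q$.

As is usual for bandit problems, we generate the later outcomes by giving each announcement its own infinite i.i.d. list, and reading the next entry whenever it is made. This does not change the distribution of play.

Let $L=\max(K,L_0)$, where $L_0$ is a large constant. Call the list of $b_j$ *good* if its first $L-K$ entries are all $x_j$, and the sum $M_k$ of $e(x)-q$ over its next $k$ entries satisfies

$$\|M_k\|\le L^{3/4}+kL^{-2/3}\quad\text{for all }k. \tag{6}$$

A mean-zero random walk whose steps lie in an interval of length one ever crosses the line $B_0+B_1k$, where $B_0,B_1>0$, with probability at most $e^{-8B_0B_1}$. This follows from Hoeffding's lemma and the maximal inequality for nonnegative supermartingales. Applying it to each component and sign shows that (6) fails with probability at most $2m\exp(-8L^{1/12}/m)$.

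For large $L_0$, then, the guards' lists are good independently, each with probability at least $m^{-2L_0}/2$. So all are good with probability bounded below by a constant, and this probability tends to one as $K\to\infty$. Assume from now on that all are good.

*Bounding $w$.* Consider the guard $b_j$, and suppose that $y_{x_j}$ is a smallest component of $y$. While $n\le L$,

$$(n+1)w=(Ke(x_j)-P^0)+(n-K)(e(x_j)-q),$$

so $y\cdot w\le0$. When $n=L+k$,

$$(n+1)w=L(e(x_j)-q)+M_k+u-q .$$

By (3), $y\cdot(e(x_j)-q)\le-(\max_xy_x-\min_xy_x)/m^2\le-\|y\|/m^{5/2}$. For large $L_0$, (6) now gives $y\cdot w\le L^{-2/3}\|y\|$. This is at most $\eta R\|y\|$ for large $L_0$, since $L^{-2/3}\le L_0^{-1/6}K^{-1/2}$.

Given any $y$, choose a guard whose label minimizes $y_x$ and for which $y\cdot z_j\ge(1-\eta)\|y\|$. With $\rho=(1-3\eta)R$, equation (4) yields

$$g_t(b_j,q+y)\le(1+\eta)^2R^2+H-2\rho\|y\|. \tag{7}$$

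*Bounding $H$.* Suppose a guard has $L\le n\le L^{4/3}$. For large $L_0$, (3) and (6) give $\|P-nq\|\ge L/\sqrt8-2L^{3/4}\ge L/4$, and so $H\le0$. For larger $n$ we have $H\le1/n$. Hence

$$H\le L^{-4/3}\quad\text{whenever }n\ge L. \tag{8}$$

If $n\le L$, then $P=ne(x_j)$, and (3) gives

$$H\le\frac{\bar s}{n+1}\left(1-\frac{nK^2}{(K+1)^2}\right).$$

This is at most $0$ if $K\ge3$, at most $\bar s/27$ if $K=2$, and at most $\bar s/6$ if $K=1$ and $n\ge2$. Together with (8), this shows that for large $L_0$

$$H\le\tfrac23h\quad\text{whenever }n\ge2. \tag{9}$$

*The lock-out.* No guard has its forecast within $\rho$ of $q$. Suppose that $(1+\eta)^2R^2+H<h$ for all guards at all counts. By (5) and (7), an announcement within $\rho$ of $q$ that still has the data $(K,P^0)$ is then not a best response to any belief. It is therefore never made after the initialization.

For the second claim of the lemma, take $r^2=(1-3\eta)\bar s$ and $K$ large, so that $L=K$. Then $(1+\eta)^2R^2\le(1-\eta)\bar s/K$, while $H\le K^{-4/3}$ and $h\sim\bar s/K$. So the lock-out holds, with $\rho^2=(1-3\eta)^3\bar s/K$. Choosing $\eta$ small proves the claim.

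For the first claim, take $\eta=1/6$ and $r$ small, so that $\rho=R/2$. If $K\ge2$, the lock-out follows from (9) and $h\ge1/(8K)$.

If $K=1$, we lock out the ball of radius $\rho/2$ instead. On this ball (5) gives $g_t(a,q+y)\ge h-\rho\|y\|$. Here $h=\bar s/4$ and $s(q)=3\bar s/4$, so by (3) a guard with $n=1$ has $H\le h$. There are two cases.

- If $\|y\|>4R$, then (7) is at most $2R^2+h-2\rho\|y\|$, which is less than $h-\rho\|y\|$.
- If $\|y\|\le4R$, take a guard whose label $x$ minimizes $q_x$. Since $\|e(x)-q\|^2-s(q)=2(\|q\|^2-q_x)\ge0$, this guard satisfies $H\le\frac23h$ at $n=1$ as well. By (4) its payoff is at most $\frac23h+O(r)$, which is less than $h-\rho\|y\|$ for small $r$.

For every $K\ge1$, then, all later forecasts have squared distance at least $r^2/(16K)$ from $q$. Since $\lambda^2K$ is bounded, this proves the first claim. ☐

*Proof of Theorem 2:* By Lemma 1 and the minmax theorem, myopic play after the initialization has $\max_xg_t(\alpha_t,x)\le\lambda^2+\bar s/(K+1)$. The increments of $c_t$ are bounded, so the strong law for martingales gives (a).

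Under the strategies of Lemma 5, the empirical distribution of each announcement made infinitely often converges to $q$ almost surely. The other announcements contribute nothing to $c_t/t$ in the limit. Parts (b) and (c) follow. ☐

*Proof of Theorem 3:* The cost rises by at most 2 per period, so (1) gives $Ec_T\le2K|A|+T(\lambda^2+1/K)$ for myopic play. Taking $\lambda$ of order $T^{-1/(d+4)}$, $|A|=O(\lambda^{-d})$ and $K=\lceil\lambda^{-2}\rceil$ gives the upper bound.

For the lower bound, fix a small $\delta\le1/2$. Suppose first that $K|A|\ge\delta T^\beta$. If Nature always plays $x$, then $c_T=\sum_{t\le T}\|e(x)-p(a_t)\|^2$. Averaged over $x$, each period of the initialization contributes at least $\bar s$. So some $x$ gives $c_T\ge\bar s\,\delta T^\beta$.

Now suppose that $K|A|<\delta T^\beta$, and put $v=\lambda^2+1/K$. Comparing volumes gives $|A|\ge c_1\lambda^{-d}$ for a constant $c_1>0$. Hence $K|A|\ge c_1v^{-(d+2)/2}$, and

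$$Tv\ge(c_1/\delta)^{2/(d+2)}\,T^\beta. \tag{10}$$

Let Nature play as in Lemma 5, and let $\tilde c_T$ be the cost computed with every $p(a)$ replaced by $q$. Since $\|f-p\|^2\ge\frac12\|p-q\|^2-\|f-q\|^2$,

$$Ec_T\ge\tfrac12E\sum_{t\le T}\|p(a_t)-q\|^2-E\tilde c_T\ge\tfrac14\pi_0\rho_0Tv-E\tilde c_T .$$

By Lemma 1, each use of an announcement after the initialization raises $\tilde c$ by at most $1/(n+1)$ in conditional expectation. Therefore

$$E\tilde c_T\le2K|A|+|A|(1+\log T)\le2\delta T^\beta+\delta T^\beta(1+\log T)\,v .$$

Since $\beta<1$, for large $T$ we obtain $Ec_T\ge\frac18\pi_0\rho_0Tv-2\delta T^\beta$. By (10), this exceeds $T^\beta$ if $\delta$ was chosen small enough. ☐

## Appendix

*Proof of Lemma 1:* The cost attached to an announcement with outcomes $x_1,\dots,x_n$ equals

$$\sum_i\|e(x_i)-p(a)\|^2-\sum_i\|e(x_i)-f\|^2 .$$

A new outcome $x$ raises the first sum by $\|e(x)-p(a)\|^2$. It raises the second by $\frac n{n+1}\|e(x)-f\|^2$. This is the variance updating formula of Welford (1962); see also Foster and Hart (2023, Proposition 2). Now average over $x$, using $\sum_x\gamma_x\|e(x)-z\|^2=\|\gamma-z\|^2+s(\gamma)$ for any vector $z$. ☐

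*Proof of Lemma 4(a):* The simplex has volume $\sqrt m/d!$, and the average of $s$ over it is $d/(d+2)$. The function $r^d(1-r^2)$ attains its maximum $B_d$ on $[0,1]$ at $r^2=d/(d+2)$. Substituting shows that

$$C_d=\frac1{\omega_dB_d}\int_\Delta s .$$

*Upper bound.* Divide $\Delta$ into finitely many small polytopes $S$. Cover each by as few balls as possible of radius $r=\sqrt{d\varepsilon/(d+2)}$. Projecting the centers onto $\Delta$ preserves the covering. Give each center used for $S$ the count $\lceil\max_Ss/(\varepsilon-r^2)\rceil$. This plan serves $\Delta$ at level $\varepsilon$, and its length is asymptotic to

$$\frac{\theta_d\,\varepsilon^{-(d+2)/2}}{\omega_dB_d}\sum_S\operatorname{vol}(S)\max_Ss .$$

Refining the division gives the bound.

*Lower bound.* Fix $\mu>0$ and take a plan serving $\Delta$ at level $\varepsilon$. Let $D_a$ be the set of points of $\Delta_\mu$ that $a$ serves. If it is nonempty, let $\gamma_a$ be a point of it farthest from $p(a)$, at distance $r_a$. Then $s(\gamma_a)\le(K(a)+1)(\varepsilon-r_a^2)$.

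In particular $K(a)+1\ge\mu/\varepsilon$, so $K(a)+1=(1+o(1))K(a)$. Also $s\le(1+o(1))s(\gamma_a)$ on $D_a$, since its diameter is at most $2\sqrt\varepsilon$. Uniformly in $a$, therefore,

$$\int_{D_a}s\le(1+o(1))K(a)\,\omega_d\,r_a^d(\varepsilon-r_a^2)\le(1+o(1))K(a)\,\omega_dB_d\,\varepsilon^{(d+2)/2}.$$

Summing over $a$, and letting $\varepsilon$ and then $\mu$ go to zero, gives the bound. Since $\theta_1=1$, this also settles the case $d=1$.

*Three outcomes.* We use the hexagon method of Fejes Tóth (1953), which rests on two facts. When a triangle is divided into finitely many convex polygons, they have at most six sides on average. And a convex $k$-gon inside a disc of radius $r$ has area at most $\sigma_kr^2$, where $\sigma_k=\frac k2\sin\frac{2\pi}k$.

Take finitely many disjoint closed triangles in the interior of $\Delta$. For small $\varepsilon$, no announcement serves points in two of them. Fix one triangle $S$, put $s_S=\min_Ss$, and consider the announcements that serve points of $S$, omitting duplicates. Assign each $\gamma\in S$ to one that minimizes

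$$\|\gamma-p(a)\|^2+\frac{s_S}{K(a)+1}.$$

The minimum is at most $\varepsilon$. Differences of these functions are affine, so the assignment divides $S$ into convex polygons. Discard those of zero area.

Put $\chi_k=\sigma_k/\sigma_6$ and $\psi_a=\varepsilon(K(a)+1)/s_S$. If the polygon of $a$ has $k$ sides and area $F_a$, then

$$\frac{4F_a}{\sigma_6\varepsilon}\le4\chi_k\left(1-\frac1{\psi_a}\right)\le\psi_a+4(\chi_k-\sqrt{\chi_k})\le\psi_a+0.15\,(k-6).$$

The middle step is the arithmetic-geometric mean inequality. For the last step, when $k=3,\dots,8$ the values of $4(\chi_k-\sqrt{\chi_k})$ are at most $-0.82,\,-0.43,\,-0.16,\,0,\,0.11,\,0.19$. When $k\ge9$ they are below $0.44$, because $\sigma_k<\pi$.

Summing over the polygons gives

$$\sum_a(K(a)+1)\ge\frac{4\,s_S\operatorname{area}(S)}{\sigma_6\,\varepsilon^2}.$$

As before, $K(a)+1=(1+o(1))K(a)$. Now sum over the triangles, chosen so that $\sum_Ss_S\operatorname{area}(S)$ approaches $\int_\Delta s=\sqrt3/4$. Since $\sigma_6=3\sqrt3/2$, we obtain $\liminf\varepsilon^2W(\varepsilon)\ge2/3=\theta_2C_2$. ☐

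*Proof of Lemma 4(b):* Discard the announcements that serve no point of $\Delta_{2\mu}$. The remaining counts tend to infinity uniformly as $\varepsilon\to0$. Move every forecast by the contraction

$$\phi(\gamma)=u+(1+5\mu^2)^{-1/2}(\gamma-u).$$

This divides squared distances by $1+5\mu^2$. On $\Delta_{2\mu}$ we have $s(\phi(\gamma))\le s(\gamma)+5\mu^2\le(1+5\mu)s(\gamma)$. Multiply each $K(a)+1$ by $(1+5\mu)(1+5\mu^2)$ and round up. The new plan has length $(1+O(\mu))\ell$. It serves $\phi(\Delta_{2\mu})$, which contains $\Delta_{3\mu}$, at level $\varepsilon$.

The rest of $\Delta$ lies in $m$ slabs of total volume $O(\mu)$. For small $\varepsilon$ these can be covered by $O(\mu\,\varepsilon^{-d/2})$ balls of radius $\sqrt{\varepsilon/2}$ with centers in $\Delta$. Giving each center the count $\lceil2/\varepsilon\rceil$ completes the plan. ☐
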